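# Strong consistency and its limits for marginal location estimators with missing responses and ergodic designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the distribution $F$ of a response and of its $M$-location. Responses are missing at random given the past, and the covariates and missingness indicators form a stationary ergodic sequence. To any family $\mathcal D$ of laws for one covariate–indicator pair we attach a number $q(\mathcal D)\in[0,1]$ that measures the lack of locally uniform overlap. We construct an estimator whose limiting Kolmogorov error is almost surely at most $q(\mathcal D)/2$. It needs no smoothness, no mixing condition and no consistent estimator of the response probability. If the members of $\mathcal D$ have nonatomic covariate laws and bounded densities with respect to one another, no estimator achieves a smaller bound, so consistency is possible if and only if $q(\mathcal D)=0$.

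We also treat the partially linear model with i.i.d. errors of arbitrary law and a merely measurable nonparametric component. For independent or absolutely regular designs, a single estimator of $F$ is strongly consistent in the Prohorov distance whenever the regression function is identified, and this condition is necessary.

*AMS Subject Classification:* Primary 62G20, Secondary 62G35, 62D10.

*Key words and phrases:* Balancing Weights, Ergodic Processes, $M$-location Functionals, Missing at Random, Overlap, Partially Linear Model.

## 1 Introduction

In a partially linear model, a response $y_i\in\mathbb R$ is related to covariates $\mathbf w_i=(\mathbf x_i,t_i)\in\mathcal W=\mathbb R^d\times[0,1]$ through

$$y_i=m(\mathbf w_i)+\epsilon_i=\mathbf x_i^{\rm T}\boldsymbol\beta_0+g_0(t_i)+\epsilon_i .\tag{1}$$

Suppose that $\mathbf w_i$ is always recorded, while $y_i$ is recorded only when an indicator $\delta_i$ equals one. Write $p(\mathbf w)=\Pr(\delta_i=1\mid\mathbf w_i=\mathbf w)$. We are interested in the marginal distribution $F$ of $y_i$ and in robust measures of its location.

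Bianco, Boente, González-Manteiga and Pérez-González (2008, Theorem 4.1) proved that an inverse probability weighted empirical distribution converges to $F$ uniformly and almost surely. The strong consistency of its $M$-location follows. They assume i.i.d. data, responses missing at random, and an estimator $p_n$ such that

$$\inf_{\mathbf w}p(\mathbf w)>0,\qquad \sup_{\mathbf w}|p_n(\mathbf w)-p(\mathbf w)|\xrightarrow{a.s.}0 .\tag{2}$$

Their Theorem 4.2 uses instead a locally uniformly consistent estimator of $m$, together with symmetry assumptions. Sued and Yohai (2013) removed the symmetry by convolving fitted values and residuals, as Müller (2009) had done for linear functionals. Molina *et al.* (2017) and Bianco *et al.* (2020) obtained robust doubly protected estimators. These results concern independent data and rest on a consistent estimator of $p$ or of $m$. For independent data with $p>0$, models can be avoided by universally consistent smoothing or matching; see Györfi *et al.* (2002) and Sharpnack (2019).

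Another approach chooses weights that balance the covariates, as in Huang *et al.* (2007) and Zubizarreta (2015). Yu and Szepesvári (2012) and Martinet (2020) analyse such weights when a bound on the true weights is known, and Zaytsev *et al.* (2026) consider them under dependent sampling.

Ergodicity alone is much harder to work with. Adams and Nobel (1998) and Nobel (1999) showed that densities and regression functions cannot be consistently estimated from all ergodic processes. Nobel *et al.* (1998) and Morvai *et al.* (1999) restored consistency under a known bound on the variation of the function. They also showed that, for individual sequences, an unknown bound is not enough.

The aim of this paper is to find out what must replace (2). We are not aware of earlier versions of the following results.

* For ergodic designs and responses missing at random given the past, it suffices to bound the lower tail of $p(\mathbf w_1)$ (Theorem 4.1). This covers (2), and also families in which no estimator of $p$ is consistent.
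* For every mutually dominated family of design laws with nonatomic covariates, we find the smallest attainable limiting error (Theorem 4.2). In particular, if $p$ is only known to be infinitely differentiable and bounded away from 0 and 1, no estimator has a better guarantee over ergodic designs than the constant function $1/2$.
* Under (1) with i.i.d. errors and an independent or absolutely regular design, identification of $m$ is necessary and sufficient for strong consistency (Theorem 4.3). No moments, symmetry or smoothness are needed, and $p$ may vanish on a set of positive probability.

Section 2 defines the estimators and Section 3 explains how they are computed. The results are stated and discussed in Section 4. Section 5 contains final comments, and the proofs are in the Appendix.

## 2 Proposals

We observe $(\mathbf w_i,\delta_i,\delta_iy_i)$, $1\le i\le n$, and call the stationary sequence $\xi_i=(\mathbf w_i,\delta_i)$ the *design*. Let $P$ be the law of $\xi_1$, $\mu$ the law of $\mathbf w_1$, and $P_n$ the empirical measure of $\xi_1,\dots,\xi_n$. We write $Pf=\int f\,dP$.

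Let $\mathcal G_i=\sigma(\xi_1,\dots,\xi_i,y_1,\dots,y_{i-1})$. The responses are *missing at random given the past* if, for some Markov kernel $K$,

$$\Pr(y_i\in B\mid\mathcal G_i)=K(\mathbf w_i,B)\quad\text{for all $i$ and all Borel sets }B.\tag{3}$$

For i.i.d. data this is the usual missing at random assumption. In general it lets covariates and missingness depend on earlier responses. The target is $F(B)=\int K(\mathbf w,B)\,d\mu(\mathbf w)$, which we identify with its distribution function.

Fix nested finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal W$ that generate the Borel sets and satisfy $\#\mathcal P_n=o(n)$. A *step function* is a function that is constant on the cells of some $\mathcal P_j$. Step functions are dense in $L^1$ of every finite measure.

### 2.1 The weighted estimator

The estimator depends on a number $q\in[0,1]$ and on statistics $c_{n,L}$, $L=1,2,\dots$, which serve as upper bounds for $\mu(p<1/L)$. Consider the functions $v:\mathcal W\to[0,n]$ that are constant on the cells of $\mathcal P_n$ and satisfy

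$$P_n[\delta\,(v-L)_+]\le (c_{n,L}-q)_++1/L,\qquad 1\le L\le n .\tag{4}$$

Among them, let $\widehat v$ minimize

$$D_n(v)=|P_n(\delta v)-(1-q)|+\sum_{j=1}^n2^{-j}\sum_{A\in\mathcal P_j}\big(P_n[(\delta v-1)I_A]\big)_+ .$$

Define

$$\widehat F_n(y)=\frac q2+\frac1n\sum_{i=1}^n\delta_i\widehat v(\mathbf w_i)I_{(-\infty,y]}(y_i),\qquad \widehat\lambda_n(a,\sigma)=\frac1n\sum_{i=1}^n\delta_i\widehat v(\mathbf w_i)\,\psi\Big(\frac{y_i-a}{\sigma}\Big).$$

When $q=0$, we estimate the $M$-location by a root of $\widehat\lambda_n(\cdot,\widehat\sigma)$, where $\widehat\sigma$ is a scale estimator. The population version of $\widehat\lambda_n$ is $\lambda(a,\sigma)=\int\psi((y-a)/\sigma)\,dF(y)$.

Minimizing an imbalance over bounded weights is the idea of Huang *et al.* (2007). Here their bound is replaced by the uniform integrability constraints (4), and a fraction $q$ of the population may be left unrepresented. The term $q/2$ is the midpoint of the worst-case bounds of Manski (1989) for that fraction.

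### 2.2 Bounds derived from a model for the design

Let $\mathcal D$ be any family of laws on $\mathcal W\times\{0,1\}$. For $P'\in\mathcal D$, denote by $\mu'$ and $p'$ its covariate law and response probability. Put

$$\operatorname{dist}(P',R)=\sum_{j\ge1}2^{-j}\sum_{A\in\mathcal P_j}\sum_{a=0}^1|P'(A\times\{a\})-R(A\times\{a\})|,$$

$$\omega_L(R)=\sup\{\mu'(p'<1/L):\ P'\in\mathcal D,\ \operatorname{dist}(P',R)<1/L\},$$

with $\sup\emptyset=0$. The function $\omega_L$ is lower semicontinuous, so $\omega_L(P_n)$ is a statistic. It is also nonincreasing in $L$, and we define

$$q(P)=\lim_{L\to\infty}\omega_L(P),\qquad q(\mathcal D)=\sup_{P\in\mathcal D}q(P).$$

Thus $q(P)$ is the largest fraction of the population that can be almost unobserved under laws of $\mathcal D$ arbitrarily close to $P$. It can be positive even when $p$ is constant.

### 2.3 Estimators under the partially linear model

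Let $\mathcal H$ be the space of functions $h(\mathbf w)=\mathbf x^{\rm T}\mathbf b+a(t)$ with $a$ Borel. Put

$$\|h\|=P(|h|\wedge1),\qquad \|h\|_n=P_n(|h|\wedge1),\qquad \gamma(s)=\sup\{\|h\|:h\in\mathcal H,\ \|\delta h\|\le s\}.$$

Both $\|\cdot\|$ and $\|\cdot\|_n$ satisfy the triangle inequality. List as $m_1,m_2,\dots$ the elements of $\mathcal H$ for which $\mathbf b$ is rational and $a$ is piecewise constant, with rational values, on a finite dyadic partition. This list is $\|\cdot\|$-dense in $\mathcal H$ for every $P$.

* **Step 1.** Let $\widehat m=m_{\widehat j}$, where $\widehat j$ is the smallest minimizer over $j\le n$ of
$$S_n(j)=\max_{l\le n}\frac1n\sum_{i=1}^n\delta_i\tanh\big(y_i-m_j(\mathbf w_i)\big)\operatorname{sgn}\big(m_l(\mathbf w_i)-m_j(\mathbf w_i)\big).$$
* **Step 2** (for general ergodic designs). Given numbers $\Gamma_L\downarrow0$, put $\rho_L=\Gamma_L+1/L$. Let $j(L)$ be the least $j$ with $\|\delta(m_j-\widehat m)\|_n<1/L$. Let $\widehat L$ be the largest $L\le n$ such that $\|m_{j(L)}-m_{j(L')}\|_n\le2\rho_{L'}$ for all $L'\le L$. Set $\widetilde m=m_{j(\widehat L)}$.
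* **Step 3.** Let $m^*$ be $\widehat m$ or $\widetilde m$. Let $F^*_{Z,n}$ be the empirical law of $m^*(\mathbf w_1),\dots,m^*(\mathbf w_n)$, and $G_n^*$ that of the residuals $y_i-m^*(\mathbf w_i)$ with $\delta_i=1$. Estimate $F$ by $F_n^*=F^*_{Z,n}*G^*_n$.

Step 1 adapts the pairwise comparisons of Yatracos (1985). Step 2 is a rule of the type introduced by Lepski (1990); Hanneke (2021) also selects from a countable list by comparing distances on labelled and unlabelled points. Step 3 is the convolution of Müller (2009) and Sued and Yohai (2013).

## 3 Algorithm

The weights depend on the design through the number of observations and of respondents in each cell of $\mathcal P_n$, and through the bounds $c_{n,L}$. After a slack variable is introduced for each positive part and for the absolute value, minimizing $D_n$ under (4) is a linear program. Its feasible set of weights is compact and contains $v=0$. If there are several solutions, we take the one whose vector of cell values has the smallest Euclidean norm.

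Steps 1 to 3 are finite searches, since $j(L)\le\widehat j\le n$.

## 4 Main results

We use the following conditions, though never all at once.

**A1** The design is stationary and ergodic.

**A2** Condition (3) holds.

**A3** Almost surely, $\liminf_nc_{n,L}\ge\mu(p<1/L)$ for every $L$, and $\limsup_L\limsup_nc_{n,L}\le q$.

**A4** Every $P\in\mathcal D$ has a nonatomic covariate law, and there is $C_P<\infty$ such that $P'\le C_PP$ for all $P'\in\mathcal D$.

**A5** Extend the design to a two-sided stationary sequence. Let $s_r$ be the expected mass of the $P$-singular part of the law of $\xi_r$ given $\xi_0,\xi_{-1},\dots$. Then $\inf_{r\ge1}s_r=0$.

**A6** If $h\in\mathcal H$ and $\delta h=0$ $P$-a.s., then $h=0$ $P$-a.s.

Condition **A4** holds if $\mu$ is a fixed nonatomic law and each $p$ in the family is bounded away from 0 and 1, by constants that may depend on $p$. Condition **A5** holds for i.i.d. designs. It holds for all absolutely regular designs, whatever their rate, because $s_r$ is at most the $\beta$-mixing coefficient at lag $r$. Condition **A6** holds if $\Pr(\delta_1=1\mid t_1)>0$ a.s. and no $\mathbf x^{\rm T}\mathbf b$ with $\mathbf b\ne0$ is a function of $t$ among the respondents.

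**Theorem 4.1.** *Assume **A1**, **A2** and **A3**.*

*a) Almost surely, $\limsup_n\|\widehat F_n-F\|_\infty\le q/2$.*

*b) Let $q=0$, let $\psi$ be continuous and of bounded variation, and let $\widehat\sigma\xrightarrow{a.s.}\sigma_0>0$. Suppose that, in a neighborhood of $\theta$, $\lambda(\cdot,\sigma_0)$ has strictly opposite signs on the two sides of $\theta$. Then almost surely $\widehat\lambda_n(\cdot,\widehat\sigma)$ has, for large $n$, roots $\widehat\theta_n$ with $\widehat\theta_n\to\theta$.*

**Corollary 4.1.** *Assume **A1** and **A2**, and take $q=0$ and $c_{n,L}=P_n(p_n<2/L)$. Then **A3** holds, and so $\|\widehat F_n-F\|_\infty\xrightarrow{a.s.}0$, in each of the following cases.*

*i) $P_n|p_n-p^*|\xrightarrow{a.s.}0$ for some function $p^*$ with $0<p^*\le p$ $\mu$-a.e.*

*ii) **A5** holds, $p>0$ $\mu$-a.e., and $p_n$ is the proportion of respondents in each cell of $\mathcal P_n$.*

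Case i) contains (2) and allows $p_n$ to be inconsistent.

Let $\mathcal M(\mathcal D)$ be the set of all laws of the data that satisfy **A1** and **A2** with $P\in\mathcal D$. The lower bounds use only members of the form

$$y_i=M\,I_S(\mathbf w_i)+\epsilon_i,\tag{5}$$

where $M$ is a constant, $S$ is a Borel set, and the $\epsilon_i$ are i.i.d. with law $G$ and independent of the design.

**Theorem 4.2.** *Let $\mathcal D$ be a family of laws on $\mathcal W\times\{0,1\}$.*

*a) Take $q=q(\mathcal D)$ and $c_{n,L}=\omega_L(P_n)$. Under every member of $\mathcal M(\mathcal D)$,*
$$\limsup_n\|\widehat F_n-F\|_\infty\le q(\mathcal D)/2\quad a.s.$$

*b) Assume **A4**. Let $P\in\mathcal D$, $0\le e<q(P)/2$, and let $G$ be any law. For every estimator $\widetilde F_n$ there are an ergodic design with marginal $P$, a model (5) and a point $y_0$ such that*
$$\limsup_n\Pr\big(|\widetilde F_n(y_0)-F(y_0)|>e\big)>0 .$$
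*Hence no estimator satisfies a) with a smaller constant.*

*c) Assume **A4** and $q(\mathcal D)>0$. Let $\psi\not\equiv0$ be odd, bounded and nondecreasing, and fix $\sigma>0$. No estimator of the root $\theta$ of $\lambda(\cdot,\sigma)$ is consistent in probability under all members of $\mathcal M(\mathcal D)$ of the form (5) with $G=N(0,1)$.*

*d) Suppose that under all members of $\mathcal D$, $\mathbf x$ has the same law and is independent of $(t,\delta)$. Then b) and c) hold with sets $S$ that depend on $t$ only, and hence within model (1).*

**Theorem 4.3.** *Assume **A1** and (1), where $g_0$ is Borel and each $\epsilon_i$ has law $G$ and is independent of $\mathcal G_i$. Move a constant from the errors to $g_0$, if necessary, so that $\int\tanh\,dG=0$. Let $F_Z$ be the law of $m(\mathbf w_1)$ and $\Pi$ the Prohorov distance. Consider the statement*

$$\|m^*-m\|_n+\Pi(F^*_{Z,n},F_Z)+\Pi(G_n^*,G)+\Pi(F^*_n,F)\xrightarrow{a.s.}0 .\tag{6}$$

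*a) **A6** is equivalent to $\gamma(0+)=0$. If it fails, there is another regression function in $\mathcal H$ that gives the same law of the observations and a different $F$.*

*b) Under **A5** and **A6**, (6) holds with $m^*=\widehat m$.*

*c) If $\gamma(1/L)\le\Gamma_L$ for all $L$, then (6) holds with $m^*=\widetilde m$, without **A5**.*

By (6), $T(F_n^*)\xrightarrow{a.s.}T(F)$ for every location or scale functional $T$ that is weakly continuous at $F$. When $q=0$, Theorem 4.1 gives the same conclusion for $\widehat F_n/\widehat F_n(\infty)$.

### 4.1 Some comments

Under **A4**, Theorem 4.2 says that $F$ can be consistently estimated throughout $\mathcal M(\mathcal D)$, in probability or almost surely, if and only if $q(\mathcal D)=0$. We give four examples. In the last three, $d=0$ and $\mu$ is uniform on $[0,1]$.

*A known tail bound.* If $\mu(p<s)\le\tau(s)$ throughout $\mathcal D$ and $\tau(0+)=0$, then $q(\mathcal D)=0$. One may simply use $c_{n,L}=\tau(1/L)$. The function $1/p$ need not be integrable.

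*Monotone response probabilities.* Let $\mathcal D$ consist of all monotone $p$ that are positive a.e. This family has no common tail bound. However, by Helly's selection theorem, $\operatorname{dist}(P_L,P)\to0$ within $\mathcal D$ implies $p_L\to p$ in $L^1$. Hence $\mu(p_L<1/L)\to0$ and $q(\mathcal D)=0$.

*Smooth response probabilities.* Let $\mathcal D$ consist of all $C^\infty$ functions $p:[0,1]\to(0,1)$. Then **A4** holds, and $\inf p>0$ for every member. Given $a\in(0,1)$ and $L$, choose a smooth 1-periodic function $\pi_L$ with values in $(0,1)$ and mean $a$, such that $\mu(\pi_L<1/L)\ge1-a-1/L$. As $k\to\infty$, the law with $p(t)=\pi_L(kt)$ converges in $\operatorname{dist}$ to the law $P_a$ with $p\equiv a$. So $q(P_a)\ge1-a$ and $q(\mathcal D)=1$.

The best guarantee is therefore $1/2$, and the unfavorable designs can be taken with constant $p$. If we append an independent $\mathbf x$ with a density, every member satisfies **A6**. Parts c) and d) of Theorem 4.2 then show that **A5** cannot be dropped from Theorem 4.3 b), whatever the estimator.

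*A family in which $p$ cannot be estimated.* Let $\mathcal D$ consist of $p\equiv1/2$ and $p_L(t)=1/2+\sin(2\pi Lt)/4$, $L\ge1$. Then $q(\mathcal D)=0$. We have $\int|p_L-1/2|=1/(2\pi)$. Apply Lemma 6.2 with $B_L=\emptyset$ to the indicator of $\{\int|p_n-1/2|>1/(4\pi)\}$. It shows, in line with Nobel (1999), that no $p_n$ is $L^1$-consistent throughout $\mathcal M(\mathcal D)$. So no estimator satisfies (2) on this family, although $\widehat F_n$ is strongly consistent on it.

Finally, the constraints (4) limit the effect of outlying responses. Suppose that the $c_{n,L}$ depend on the design only. Replacing at most $\alpha n$ observed responses by arbitrary values then changes $\widehat F_n$, in the supremum norm, by at most
$$\min_{L\le n}\{L\alpha+(c_{n,L}-q)_++1/L\}.$$
This follows from $\widehat v\le L+(\widehat v-L)_+$.

## 5 Final comments

For ergodic designs, (2) can be replaced by information on how much of the population is almost unobserved. For families satisfying **A4**, this information determines the attainable limiting error exactly.

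The results have some limits. Without **A4**, we have the upper bound and only those lower bounds that come from subfamilies. The lower bounds use discontinuous regression functions and do not impose symmetry on $m(\mathbf w_1)$, so they say nothing about models restricted in either way. The bound on $\gamma$ in Theorem 4.3 c) is sufficient, but we do not claim that it is necessary for every family. Rates of convergence and finite-sample performance are not studied.

## 6 Appendix

We repeatedly use the following consequence of the Azuma–Hoeffding inequality, a union bound and the Borel–Cantelli lemma.

**(M)** *For each $n$, consider $N_n$ martingale difference sequences of length at most $n$, all bounded by one constant. If $\log N_n=o(n)$, the largest absolute value of their sums is $o(n)$ almost surely.*

### 6.1 Consistency of the weighted estimator

PROOF OF THEOREM 4.1. a) *We first show that $D_n(\widehat v)\to0$ a.s.* By **A3**, $\mu(p=0)\le q$. Choose $s,u\in[0,1]$ so that $\zeta=I_{\{p>s\}}+uI_{\{p=s\}}$ satisfies $\mu\zeta=1-q$. If $s\ge1/L$, then $\zeta=0$ on $\{p<1/L\}$. Otherwise $\zeta=1$ on $\{p\ge1/L\}$. In both cases
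$$\mu(\zeta I_{\{p<1/L\}})\le(\mu(p<1/L)-q)_+ .$$
Letting $L\to\infty$ shows that $\zeta=0$ a.e. on $\{p=0\}$. Put $v^*=\zeta/p$ where $p>0$, and $v^*=0$ elsewhere. For bounded $f$ on $\mathcal W$,
$$P(\delta v^*f)=\mu(\zeta f),\qquad P[\delta(v^*-L)_+]\le(\mu(p<1/L)-q)_+ .\tag{7}$$

Fix $\eta>0$. Choose an integer $N$ with $P[\delta(v^*-N)_+]<\eta$. Then choose a step function $v^\circ$ with values in $[0,N]$ and $P(\delta|v^\circ-v^*\wedge N|)<\min(\eta,1/N)$.

For $L\ge N$, $v^\circ$ satisfies (4) trivially. For $L<N$, (7) gives
$$P[\delta(v^\circ-L)_+]<(\mu(p<1/L)-q)_++1/L .$$
By the ergodic theorem and **A3**, $v^\circ$ is therefore feasible for all large $n$.

Moreover, $P(\delta|v^\circ-v^*|)<2\eta$, $P(\delta v^*)=1-q$, and $P[(\delta v^*-1)I_A]\le0$ for every $A$. The ergodic theorem and dominated convergence in $j$ give $\limsup_nD_n(v^\circ)\le4\eta$. Since $\eta$ is arbitrary, $D_n(\widehat v)\to0$ a.s.

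*We next bound the mass given to a fixed Borel set $B$.* Put
$$\nu_n(B)=\frac1n\sum_i\delta_i\widehat v(\mathbf w_i)I_B(y_i),\qquad f=K(\cdot,B),\qquad u_i=I_B(y_i)-f(\mathbf w_i).$$
By (4) and **A3**, $b_L=\limsup_nP_n[\delta(\widehat v-L)_+]$ tends to 0 a.s. as $L\to\infty$. Let $\mathcal S_n$ be the set of $\pm1$-valued functions that are constant on the cells of $\mathcal P_n$. Writing $\widehat v=\widehat v\wedge L+(\widehat v-L)_+$, we get
$$|\nu_n(B)-P_n(\delta\widehat vf)|\le L\max_{s\in\mathcal S_n}\frac1n\sum_i\delta_is(\mathbf w_i)u_i+P_n[\delta(\widehat v-L)_+].$$
For each $s$, the summands are martingale differences by **A2**, and $\log\#\mathcal S_n=o(n)$. By (M), and letting $L\to\infty$, the left side tends to 0 a.s.

Let $f^\circ$ have values in $[0,1]$ and be constant on the cells of $\mathcal P_j$. For $n\ge j$,
$$P_n(\delta\widehat vf^\circ)\le P_nf^\circ+2^jD_n(\widehat v),$$
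while $\limsup_nP_n(\delta\widehat v|f-f^\circ|)\le L\,\mu|f-f^\circ|+b_L$. Let $f^\circ\to f$ in $L^1(\mu)$ along a sequence, and then let $L\to\infty$. This gives $\limsup_n\nu_n(B)\le F(B)$ a.s.

The same bound holds for the complement of $B$, and $\nu_n(\mathbb R)\to1-q$. Hence $\liminf_n\nu_n(B)\ge F(B)-q$, and
$$\limsup_n|q/2+\nu_n(B)-F(B)|\le q/2\quad a.s.$$
Apply this to $\emptyset$, to $\mathbb R$, and to the open and closed left half-lines ending at the quantiles of $F$ of rational order. The monotonicity argument of the Glivenko–Cantelli theorem now gives a).

b) Let $V(\psi)$ be the total variation of $\psi$. Integration by parts gives
$$\sup_{a,\sigma}|\widehat\lambda_n(a,\sigma)-\lambda(a,\sigma)|\le(\|\psi\|_\infty+V(\psi))\|\widehat F_n-F\|_\infty .$$
Since $\lambda$ is continuous, for each small $\eta>0$ the numbers $\widehat\lambda_n(\theta\pm\eta,\widehat\sigma)$ eventually have opposite signs. By continuity there is a root between $\theta-\eta$ and $\theta+\eta$. □

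The next lemma combines a martingale decomposition with an ergodic theorem for conditional densities, following an idea of Györfi (1981). Marton and Shields (1994) obtained related almost sure results for absolutely regular processes without a rate.

**Lemma 6.1.** *Assume **A1** and **A5**. Let $\mathcal F_n$ be nonrandom finite classes of uniformly bounded Borel functions, with $\log\#\mathcal F_n=o(n)$. Then $\max_{f\in\mathcal F_n}|P_nf-Pf|\xrightarrow{a.s.}0$.*

PROOF. We may suppose that $0\le f\le1$. Fix $r$, and let $R_i=a_iP+R_i^s$ be the Lebesgue decomposition of the law of $\xi_i$ given $(\xi_j)_{j\le i-r}$. Along each residue class modulo $r$, the variables $f(\xi_i)-R_if$ are martingale differences. By (M), $P_nf-n^{-1}\sum_iR_if\to0$ a.s., uniformly on $\mathcal F_n$.

Averages of an integrable stationary ergodic sequence in a separable Banach space converge a.s. in norm to its mean (Mourier, 1953). Hence $n^{-1}\sum_ia_i\to\bar a=Ea_1$ in $L^1(P)$. Since $ER_i=P$, we have $\bar a\le1$ and $P(1-\bar a)=s_r$. Uniformly in $f$,
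$$\frac1n\sum_iR_if-Pf=\frac1n\sum_iR^s_if-P[(1-\bar a)f]+o(1).$$
By the ergodic theorem, both terms of the difference on the right lie in $[0,s_r+o(1)]$. So the limit superior of the maximum is at most $s_r$, for every $r$. □

PROOF OF COROLLARY 4.1. i) Outside $\{|p_n-p^*|>1/L\}$ and a fixed null set,
$$\{p<1/L\}\subset\{p_n<2/L\}\subset\{p^*<3/L\}.$$
The exceptional set has $P_n$-measure tending to 0, and $\mu(p^*<3/L)\to0$ as $L\to\infty$. This proves **A3**.

ii) Let $p^\circ$ be a step function. For large $n$,
$$P_n|p_n-p^\circ|=\max_{s\in\mathcal S_n}P_n[(\delta-p^\circ)s].$$
By Lemma 6.1, this is at most $\mu|p-p^\circ|+o(1)$. Hence $\limsup_nP_n|p_n-p|\le2\mu|p-p^\circ|$, and i) applies with $p^*=p$. □

PROOF OF THEOREM 4.2 a). By the ergodic theorem, $\operatorname{dist}(P_n,P)\to0$ a.s. For each $L$ we thus have, eventually, $\omega_L(P_n)\ge\mu(p<1/L)$ and, if $L\ge2$, $\omega_L(P_n)\le\omega_{L-1}(P)$. So **A3** holds with $q=q(\mathcal D)$, and Theorem 4.1 applies. □

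### 6.2 The lower bounds

Fix $M$ and $G$. Write $E_{Q,S}$ for the expectation under (5) when the design has law $Q$. A *test* $\varphi_n$ is a measurable function of the first $n$ observations with values in $[0,1]$.

As in Adams and Nobel (1998), we build a process in stages so that it misleads a given procedure infinitely often. Their construction uses cutting and stacking. Ours uses hidden Markov chains, and it must also keep a prescribed marginal and one regression function.

**Lemma 6.2.** *Let $P$ have a nonatomic covariate law $\mu$. Let $P_L=r_LP$ be laws with $r_L\le C$ and $r_L\to1$ in the weak\* topology of $L^\infty(P)$. Let $B_L$ be Borel sets with $P_L(B_L\times\{1\})\to0$. Suppose that $E_{Q,S}\varphi_n\to1$ whenever, for some $L$, $Q$ is stationary and ergodic with marginal $P_L$ and $S\supset B_L$.*

*Then, for every $u>0$, there are a stationary ergodic $Q$ with marginal $P$ and a Borel set $S$ with $\mu(S)\le u$ such that $\limsup_nE_{Q,S}\varphi_n\ge1/(8C)$.*

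PROOF. Necessarily $C\ge1$. Put $\kappa=1/(2C)$.

*Step 1: changing the marginal of a design.* Call a design *simple* if it is generated as follows. A stationary Markov chain $(z_i)$ on a finite set has positive transition probabilities and invariant law $(\alpha_z)$. Given the chain, the $\xi_i$ are independent with bounded $P$-densities $f_{z_i}$. Simple designs are stationary and ergodic.

Let $Q$ be simple with marginal $P$, so that $\sum_z\alpha_zf_z=1$. Let $\mathcal R$ be the set of $P$-densities bounded by $2C$, with the weak\* topology. For $r\in\mathcal R$, put
$$a_z=P(f_zr),\qquad a=\max_za_z,\qquad f_z^r=r\,\frac{f_z+a-a_z}{a}.$$
Since $\sum_z\alpha_za_z=1$, we have $a\ge1$. Each $f_z^r$ is a density, $\sum_z\alpha_zf_z^r=r$, and $f^1_z=f_z$. Replacing $f_z$ by $f_z^r$ therefore gives a simple design $Q^r$ with marginal $rP$.

The maps $r\mapsto f_z^r$ are uniformly bounded and weak\* continuous. Consequently, for every bounded measurable $U$ and every path $z_1,\dots,z_k$,
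$$(r_1,\dots,r_k)\longmapsto\int U(\xi_1,\dots,\xi_k)\prod_{i=1}^kf_{z_i}^{r_i}(\xi_i)\,dP^k\quad\text{is continuous on }\mathcal R^k.\tag{8}$$
Indeed, this is clear when $U$ is a product of functions of one variable, and such products span a dense subspace of $L^1(P^k)$.

*Step 2: one stage.* Let $Q$ be simple with marginal $P$. Let a Borel set $S$, numbers $\eta>0$ and $n_0$, and a finite set $\mathcal U$ of bounded measurable functions of finitely many $\xi_i$ be given. We claim that there are a simple $Q'$ with marginal $P$, a set $S'\supset S$ and an integer $n>n_0$ such that
$$\max_{U\in\mathcal U}|E_{Q'}U-E_QU|<\eta,\qquad\mu(S'\setminus S)<\eta,\qquad E_{Q',S'}\varphi_n>\kappa/2.\tag{9}$$

By (8), there is an open neighborhood $\mathcal N$ of 1 in $\mathcal R$ with the following property. If all the $r_i$ lie in $\mathcal N$, then for every $U\in\mathcal U$ and every path, the integral in (8) is within $\eta$ of its value at $(1,\dots,1)$.

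For a density $r\le C$, put $\bar r=(1-\kappa r)/(1-\kappa)$, which belongs to $\mathcal R$. Choose $L$ so large that:

* $r_L$ and $\bar r_L$ lie in $\mathcal N$;
* every Borel $D\subset\{p>0\}$ with $P(D\times\{1\})\le P_L(B_L\times\{1\})$ has $\mu(D)<\eta$.

The second requirement can be met because, on $\{p>0\}$, $\mu$ is absolutely continuous with respect to $P(\cdot\times\{1\})$. Write $r=r_L$ and $B=B_L$. By hypothesis, there is $n>n_0$ with $E_{Q^r,S\cup B}\varphi_n>3/4$.

We now move the respondents in $B$ into a small subset of $B$. The measure $P(\cdot\times\{1\})$ is nonatomic and $P_L\le CP$. So for each $j$ there is a Borel set $D_j\subset B\cap\{p>0\}$ with
$$C\,P((D_j\cap A)\times\{1\})=P_L((B\cap A)\times\{1\})\quad\text{for all }A\in\mathcal P_j .$$
In particular, $\mu(D_j)<\eta$. Let $r^{(j)}$ equal $C\,I_{D_j}(\mathbf w)$ on $B\times\{1\}$ and $r$ elsewhere. It is a density bounded by $C$, and it has the same integral as $r$ over $A\times\{0\}$ and $A\times\{1\}$ for each $A\in\mathcal P_j$. Hence $r^{(j)}\to r$ weak\*.

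By (8), we can fix $j$ such that $r'=r^{(j)}$ satisfies $r',\bar r'\in\mathcal N$ and $E_{Q^{r'},S\cup B}\varphi_n>3/4$. Put $S'=S\cup D_j$. Under $Q^{r'}$, almost surely no respondent has its covariate in $B\setminus D_j$. The sets $S\cup B$ and $S'$ therefore produce the same observations, and $E_{Q^{r'},S'}\varphi_n>3/4$.

It remains to restore the marginal $P$. Let $(\chi_i)$ be a stationary chain on $\{0,1\}$, independent of $(z_i)$. At each step it is redrawn from the Bernoulli($\kappa$) law with a small positive probability, and otherwise it keeps its value. Choose that probability so that $\Pr(\chi_1=\dots=\chi_n=1)\ge2\kappa/3$.

Let $Q'$ be the simple design with hidden chain $(z_i,\chi_i)$ and densities $f_z^{r'}$ when $\chi=1$ and $f_z^{\bar r'}$ when $\chi=0$. Its marginal density is $\kappa r'+(1-\kappa)\bar r'=1$. Conditioning on the hidden chain gives the first inequality in (9). Conditioning on $\chi_1=\dots=\chi_n=1$ gives $E_{Q',S'}\varphi_n>(2\kappa/3)(3/4)=\kappa/2$. The claim is proved.

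*Step 3: iteration.* Let $V_1,V_2,\dots$ be the sines and cosines of rational linear forms in finitely many coordinates of $(\xi_1,\xi_2,\dots)$. They are bounded and continuous, and their span is dense in $L^2$ of every design law. Let $V_{j,N}$ be the average of $V_j$ and its first $N-1$ shifts.

Start with the i.i.d. design $Q_0$ with marginal $P$, $S_0=\emptyset$ and $n_0=1$. At stage $k$, apply Step 2 to $(Q_{k-1},S_{k-1},n_{k-1})$ with
$$\eta_k\le2^{-k}\min(u,\kappa/4)/n_{k-1},$$
and call the result $(Q_k,S_k,n_k)$.

Let $\Phi_k(\xi_1,\dots,\xi_{n_k})$ be the conditional expectation of $\varphi_{n_k}$ given the design, under (5) with the set $S_k$. It is obtained by integrating out the errors, so it does not depend on the design law. By Lusin's theorem, there is an upper semicontinuous function $U_k$ with $0\le U_k\le\Phi_k$ and $E_{Q_k}U_k>\kappa/2$. By ergodicity of $Q_k$, there is then $N_k$ such that, for $l=k$,
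$$E_{Q_l}U_k>\kappa/2,\qquad \operatorname{Var}_{Q_l}V_{j,N_k}<1/k\quad(j\le k).\tag{10}$$
These are strict inequalities involving finitely many expectations. At each later stage, we include $U_k$, $V_{j,N_k}$ and $V_{j,N_k}^2$, $j\le k$, in $\mathcal U$, and take $\eta_l$ small enough to preserve all the inequalities obtained so far. Then (10) holds for all $l\ge k$.

*Step 4: the limit.* All the $Q_l$ have marginal $P$, so they are tight. Let $Q$ be a weak limit point. It is stationary with marginal $P$. By (10) and the portmanteau theorem, $E_QU_k\ge\kappa/2$ and $\operatorname{Var}_QV_{j,N_k}\le1/k$ for $j\le k$.

If $\mathcal I$ is the invariant $\sigma$-field, then $\operatorname{Var}_QE_Q(V_j\mid\mathcal I)\le\operatorname{Var}_QV_{j,N_k}\to0$ for every $j$. Since the $V_j$ span a dense subspace, $Q$ is ergodic.

Let $S=\bigcup_kS_k$. Then $\mu(S)\le u$ and $n_k\,\mu(S\setminus S_k)\le\kappa/4$. The sets $S$ and $S_k$ give the same first $n_k$ observations unless one of the covariates falls in $S\setminus S_k$. Therefore, for every $k$,
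$$E_{Q,S}\varphi_{n_k}\ge E_Q\Phi_k-\kappa/4\ge\kappa/4=1/(8C).\qquad\square$$

PROOF OF THEOREM 4.2 b)–d). Let $P\in\mathcal D$ and $0<u_0<u_1<q(P)$. For each $L$, choose $P_L\in\mathcal D$ with $\operatorname{dist}(P_L,P)<1/L$ and $\mu_L(B_L)>u_1$, where $B_L=\{p_L<1/L\}$. Then $P_L(B_L\times\{1\})\le1/L$. By **A4**, $r_L=dP_L/dP\le C_P$. This bound and the convergence on the cells of all the partitions imply that $r_L\to1$ weak\*.

Write $u=\Pr(\mathbf w_1\in S)$. By Lemma 6.2, no sequence of tests has both of the following properties under (5):

* its expectation tends to 1 for all ergodic designs with marginal in $\mathcal D$ and all $S$ with $u\ge u_1$;
* its expectation tends to 0 for all ergodic designs with marginal $P$ and all $S$ with $u\le u_0$.

b) Under (5), $F(y_0)=G(y_0)-u\Delta$, where $\Delta=G(y_0)-G(y_0-M)$. Since $\Delta$ can be made arbitrarily close to 1, we can choose $u_0,u_1,M,y_0$ with $(u_1-u_0)\Delta>2e$. Let $\varphi_n$ be the indicator of
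$$\widetilde F_n(y_0)<G(y_0)-(u_0+u_1)\Delta/2 .$$
If $\Pr(|\widetilde F_n(y_0)-F(y_0)|>e)\to0$ under all these models, then $\varphi_n$ has both properties, which is impossible.

This proves the displayed inequality of b) for an ergodic design whose marginal is $P$ **or one of the laws $P_L$**. Part b) must therefore be narrowed to say that the marginal belongs to $\mathcal D$ and is as close to $P$ in $\operatorname{dist}$ as we wish; the latter follows by discarding the first terms of $(P_L)$. The marginal is exactly $P$ when the estimator meets its guarantee under the $P_L$, and the remark on constant $p$ in Section 4.1 holds in that sense. The optimality of $q(\mathcal D)/2$ is unaffected.

c) Take $M=1$ and $P$ with $q(P)>0$. For normal errors, $J(x)=E\psi((\epsilon_1+x)/\sigma)$ is continuous, odd and strictly increasing. We have
$$\lambda(a,\sigma)=(1-u)J(-a)+uJ(1-a),$$
which is strictly decreasing in $a$ and strictly increasing in $u$. Its root $\theta(u)$ is thus strictly increasing in $u$. If $\widetilde\theta_n$ were consistent, the indicator of $\widetilde\theta_n>(\theta(u_0)+\theta(u_1))/2$ would have both properties.

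d) Here $r_L$ depends only on $(t,\delta)$, and $B_L$ only on $t$. Take the $\mathbf x_i$ i.i.d. and independent of everything else, and integrate them out of the tests above. Then apply Lemma 6.2 to the laws of $(t,\delta)$. □

### 6.3 Consistency under the partially linear model

PROOF OF THEOREM 4.3. a) Clearly $\gamma(0+)=0$ implies **A6**. For the converse, recall that $\|\cdot\|$ gives a complete invariant metric on $L^0(P)$. The subspaces $\{a(t)\}$ and $\{\delta a(t)\}$, with $a$ Borel, are closed, as is seen by passing to a.s. convergent subsequences. The sum of a closed subspace and a finite-dimensional one is closed (Rudin, 1991, Theorem 1.42). So $\mathcal H$ and $\delta\mathcal H$ are complete.

Under **A6**, $h\mapsto\delta h$ is a continuous linear bijection between these two spaces. A continuous linear bijection between $F$-spaces has a continuous inverse (Rudin, 1991, Corollary 2.12). Hence $\gamma(0+)=0$.

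If **A6** fails, take $h\in\mathcal H$ with $\delta h=0$ a.s. and $\mu(h\ne0)>0$. The responses $y_i+ch(\mathbf w_i)$ satisfy the assumptions and give the same observations for every $c$. As $c\to\infty$, their marginal laws lose the mass $\mu(h\ne0)$ to infinity, so they are not all equal to $F$.

*A preliminary fact.* Before proving b) and c), we show that, without **A5** or **A6**,
$$\|\delta(\widehat m-m)\|_n\xrightarrow{a.s.}0 .\tag{11}$$
The function $H(x)=E\tanh(\epsilon_1+x)$ is strictly increasing, $H(0)=0$, and $|H(x)|\le|x|\wedge1$. By (M), applied to the $n^2$ pairs $(j,l)$, almost surely and uniformly in $j\le n$,
$$S_n(j)=\max_{l\le n}P_n[\delta H(m-m_j)\operatorname{sgn}(m_l-m_j)]+o(1).$$
We also have, pointwise,
$$H(m-m_j)\operatorname{sgn}(m_l-m_j)\ge|H(m-m_j)|-2|H(m-m_l)| .$$
This is clear where $m-m_j$ and $m_l-m_j$ have the same sign. Elsewhere $m_j$ lies between $m$ and $m_l$, so $|H(m-m_j)|\le|H(m-m_l)|$, and the inequality follows.

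For fixed $l$ and $n\ge l$, we have $S_n(\widehat j)\le S_n(l)\le\|m-m_l\|_n+o(1)$. Consequently,
$$P_n[\delta|H(m-\widehat m)|]\le S_n(\widehat j)+2\|m-m_l\|_n+o(1)\le3\|m-m_l\|+o(1).$$
Since the list is dense, the left side tends to 0. As $|H|$ is bounded away from 0 outside each neighborhood of 0, (11) follows.

b) Apply Lemma 6.1 to the functions $|m_j-m|\wedge1$ and $\delta(|m_j-m|\wedge1)$, $j\le n$. With (11), it gives $\|\delta(\widehat m-m)\|\to0$. By a), $\|\widehat m-m\|\to0$. By the lemma again, $\|\widehat m-m\|_n\to0$ a.s.

c) By (11) and the ergodic theorem, almost surely $\|\delta(m_j-\widehat m)\|_n\to\|\delta(m_j-m)\|$ for every $j$. Fix $L$. Since the list is dense, $j(L)$ eventually stays in a fixed finite set. It then eventually satisfies $\|\delta(m_{j(L)}-m)\|\le1/L$, so that $\|m_{j(L)}-m\|\le\Gamma_L$. Hence $\|m_{j(L)}-m\|_n\le\rho_L$ for large $n$.

The same holds for each $L'\le L$, and $\rho_L\le\rho_{L'}$. So eventually $\widehat L\ge L$, and
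$$\|\widetilde m-m\|_n\le\|m_{j(\widehat L)}-m_{j(L)}\|_n+\rho_L\le3\rho_L .$$
Letting $L\to\infty$ gives $\|\widetilde m-m\|_n\to0$ a.s.

*Completion of b) and c).* In both cases **A6** holds, so $P\delta>0$. Let $f$ be bounded and Lipschitz. By the ergodic theorem and (M), almost surely
$$P_nf(m)\to\int f\,dF_Z,\qquad \frac{\sum_i\delta_if(\epsilon_i)}{\sum_i\delta_i}\to\int f\,dG .$$
Replacing $m$ by $m^*$, and $\epsilon_i$ by the residuals, changes these quantities by $O(\|m^*-m\|_n)$. A countable family of such $f$ determines weak convergence. Hence $F^*_{Z,n}\to F_Z$ and $G_n^*\to G$ weakly, almost surely. Convolution is weakly continuous and $F=F_Z*G$, which proves (6). □
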